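# The Activation Function Determines the Price of Hiding a Model Edit

Claude

*Autonomous unpublished manuscript*

## Abstract

Model editing is used to suppress sensitive facts in language models, but the weight update can reveal which subject was edited. We determine how much collateral damage is needed to prevent this in a feed-forward layer of width $d$ with Gaussian input weights, optimizing over all updates of its output matrix. An editor is *hiding* if an attacker who sees the weights cannot confirm an approximate guess of the subject's hidden state. Relative to ROME, the least damage of a hiding editor is $\Theta(\log^2 d)$ for ReLU and $\exp(\Theta(\sqrt{\log d}))$ for SiLU. GELU has a sharp threshold: hiding with vanishing damage is possible when the guess has cosine below $1/\sqrt2$ with the truth, and impossible when the cosine is larger. The lower bounds come from one polynomial-time attack that applies to every editor. The upper bounds come from *phase masking*, a rank-one editor that uses no decoys. For ReLU layers and subjects drawn from lattice sources, phase masking also protects sequences of edits under the learning with errors assumption.

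## 1 Introduction

Locate-then-edit methods change a fact by adding a low-rank matrix to the output weights of a feed-forward layer (Meng et al., 2022; 2023; Fang et al., 2025). Sun et al. (2026) showed that this matrix exposes the span of the edited keys, and their KSTER attack uses the span to identify the subjects in a candidate pool. Paladini et al. (2026) work without a pool. They change one token at a time and keep the changes that increase the response of the update. Such a search relies on the update rewarding partly correct guesses.

Much less is known about defenses. The subspace camouflage of Sun et al. mixes decoy keys into the update and corrupts facts about the decoys. Its analysis shows that many key matrices are algebraically consistent with the update, but does not bound any attacker's success probability. Sun et al. ask for protection with firmer theoretical support, including under sequential editing. The underlying question is: *how much must an edit damage a model in order to hide its subject?*

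We answer this question for a layer with Gaussian input weights. The answer is governed by the Fourier decay of the activation. An attacker with a noisy guess can estimate the low-frequency part of every neuron's output, so a hiding edit must be carried by the high frequencies. The kink of ReLU supplies these cheaply, while GELU has almost none.

Our contributions are the following.

- **The price of hiding.** We prove the law stated in the abstract (Theorem 3.2). It needs no computational assumption.
- **An attack on every editor.** The attack uses only the facts that the edit works and that its damage is small (Theorem 4.2).
- **A defense with a security reduction.** Under learning with errors (LWE), all checkpoints produced by phase masking can be simulated without the subjects (Theorem 5.4). For ReLU layers and the sources covered, no efficient attacker can even construct a pool that contains an edited subject.

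## 2 Related Work

Besides the attacks above, Youssef et al. (2025) trace and reverse edits from the weights, and Baser et al. (2026) recover pre-edit answers by prompting. We know of no earlier lower bound on the damage of all hiding editors.

Our tools have precedents. Noisy phases of Gaussian projections form the continuous LWE distribution (Bruna et al., 2021), which Gupte et al. (2022) connected to LWE. Closest to our defense, Diakonikolas et al. (2023) used the order-$\omega^{-2}$ correlation between a ReLU and a wave of frequency $\omega$ to prove hardness of agnostic regression. We use that correlation to store an edit. Our reduction combines Gaussian lifting, as in those papers, with the lossy argument of Goldwasser et al. (2010).

Periodic embeddings hide distant points in Boufounos and Rane (2011), and LWE protects noisy secrets in Fuller et al. (2013). Undetectable backdoors (Goldwasser et al., 2022; Bogdanov et al., 2026) plant a secret of the designer's choice in the input weights. An editor is given both the input weights and the secret.

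Our attack combines Gaussian deconvolution (Fan, 1991) with band-limited majorants in the style of Beurling and Selberg (Vaaler, 1985).

## 3 Preliminaries

### 3.1 Model Editing in a Feed-Forward Layer

The layer maps a hidden state $x\in\mathbb R^n$ to the key $k(x)=\sigma(Wx)\in\mathbb R^d$. The rows $w_j$ of $W$ are independent $\mathcal N(0,I)$ vectors. We take $n\le d=O(n)$ and $n\to\infty$. Subject states are unit vectors independent of $W$. Throughout, $Z\sim\mathcal N(0,1)$ and $\gamma\sim\mathcal N(0,I/n)$.

The activation is $\sigma(t)=tF(t)$, where $F$ is the step function (ReLU), the logistic function (SiLU), or the normal distribution function (GELU). Each is 2-Lipschitz, satisfies $|\sigma(t)|\le|t|$, and has the representation

$$\sigma(t)=\frac t2+\frac1\pi\int_0^\infty a(\xi)\,\frac{1-\cos\xi t}{\xi^2}\,d\xi, \tag{1}$$

where

$$a_{\rm ReLU}=1,\qquad a_{\rm SiLU}(\xi)=\frac{\pi^2\xi^2\cosh\pi\xi}{\sinh^2\pi\xi},\qquad a_{\rm GELU}(\xi)=(1+\xi^2)e^{-\xi^2/2}.$$

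An *editor* is any randomized map from $W$, a subject state $x$ and a unit residual $r$ to an update $\Delta$ of the output matrix. Its aim is $\Delta k(x)\approx r$. We measure damage by the objective that ROME minimizes:

$$\mathcal D(\Delta)=\operatorname{tr}(\Delta\mathbf C\Delta^\top)=\mathbb E_\gamma\|\Delta k(\gamma)\|^2,\qquad \mathbf C=\mathbb E_\gamma\, k(\gamma)k(\gamma)^\top .$$

ROME's damage is of order $1/d$ (Remark C.2), so we call $d\,\mathbb E\mathcal D(\Delta)$ the editor's *price*. A price of order $d$ means that typical unrelated states change by as much as the subject does, up to a constant factor.

### 3.2 Threat Model

The attacker sees the weights before and after the edit and knows the editor and the residual $r$. It also holds a guess of the subject's state, which the editor does not see.

**Definition 3.1.** Fix $r$ and $\eta>0$. Let $x$ be uniform on the sphere, let $y=x+\eta\gamma$, and let $y'$ be an independent copy of $y$. An editor is

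- *effective* if $\langle r,\Delta k(x)\rangle\ge1/2$ with probability $1-o(1)$;
- *$\eta$-hiding* if $(W,\Delta,y)$ and $(W,\Delta,y')$ have total variation distance $o(1)$.

The cosine between $x$ and $y$ tends to $(1+\eta^2)^{-1/2}$. Constants $c,C>0$ may depend on $\sigma$, $\eta$ and the bound on $d/n$.

**Theorem 3.2 (Price of hiding).** *The optimal price of an effective $\eta$-hiding editor is as follows.*

| Activation | Optimal price |
|---|---|
| ReLU | $\Theta(\log^2d)$ |
| SiLU | $\exp(\Theta(\sqrt{\log d}))$ |
| GELU, $\eta>1$ | between $d^{c}$ and $d^{1-c}$ |
| GELU, $\eta<1$ | $\Theta(d)$ |

*The lower bounds hold even if hiding is required only against polynomial-time attackers. The upper bounds are attained by explicit rank-one editors with $\mathbb E\|\Delta k(x)-r\|^2\to0$.*

The lower bounds are proved in Appendix C.3 and the upper bounds in Appendix D.3.

## 4 The Envelope Attack

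Put $u=\Delta^\top r$. The attacker would like to evaluate $\sum_j u_j\sigma(\langle w_j,x\rangle)$, which is large at the subject, but it only has a noisy copy of $x$. It therefore brackets $\sigma$ between two functions that can be estimated without bias from noisy arguments.

**Definition 4.1.** A *$(\beta,\Lambda)$-envelope* of $\psi$ at variance $v$, with $\Lambda\ge1$, is a pair of $\Lambda$-Lipschitz functions $\tilde L,\tilde U$ whose smoothings $L(t)=\mathbb E\tilde L(t+\sqrt vZ)$ and $U(t)=\mathbb E\tilde U(t+\sqrt vZ)$ satisfy

$$L\le\psi\le U,\qquad \mathbb E(U-L)(sZ)\le\beta\quad\text{for all }s\in[1/2,2].$$

**Algorithm 1 (Envelope attack).** The input is $W,\Delta,r$ and a guess $y$.

1. Split $u=\Delta^\top r$ into positive and negative parts $u^+,u^-$.
2. For each $j$, take the envelope $\tilde L_j,\tilde U_j$ of $\sigma$ at variance $v_j=\eta^2\|w_j\|^2/n$ from Lemma C.2, with the bandwidth chosen in Appendix C.3.
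3. Accept if $T(y)\ge1/4$, where
$$T(y)=\sum_j\big[u_j^+\tilde U_j(\langle w_j,y\rangle)-u_j^-\tilde L_j(\langle w_j,y\rangle)\big].$$

**Theorem 4.2 (Confirmation of approximate guesses).** *Let $\kappa_*$ equal $c\log^2n$ for ReLU, $c\exp(\pi\sqrt{\log n}/\eta)$ for SiLU, $cn^{1/(4\eta^2)}$ for GELU with $\eta\ge1$, and $cn$ for GELU with $\eta<1$. With probability $1-o(1)$ over $W$, the following hold simultaneously for all unit $x,r$ and all $\Delta$ with $\mathcal D(\Delta)\le\kappa_*/d$.*

1. *If $\langle r,\Delta k(x)\rangle\ge1/2$, Algorithm 1 rejects $x+\eta\gamma$ with probability at most $0.1$.*
2. *For an independent uniform $x'$, it accepts $x'+\eta\gamma$ with probability at most $0.1$.*

*For ReLU and SiLU, both errors are at most $\exp(-n^{1/3})$.*

The update is arbitrary, so the theorem covers decoys, added noise and pruning within this damage budget. The same attack limits how far a hiding edit can generalize.

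**Proposition 4.3.** *For ReLU and $0<\zeta\le\eta$, suppose an $\eta$-hiding editor satisfies $\mathbb E_\gamma\langle r,\Delta k(x+\zeta\gamma)\rangle\ge1/2$ with probability $1-o(1)$. Then its price is at least $cn^{\zeta^2/(8\eta^2)}$. In particular, polylogarithmic price forces $\zeta=O(\sqrt{\log\log d/\log d})$.*

**Remark 4.4 (What cannot be hidden).** Two kinds of leakage remain whenever the damage is $\kappa/d$ with $\kappa=o(d)$. First, an exact guess can be confirmed, with false-positive rate $e^{-cn/\kappa}$ on independent uniform states. Second, the written vector $\Delta k(x)$ lies within $\epsilon$ of a subspace of dimension $O(\kappa/\epsilon^2)$ that is computable from $\Delta$. Both facts are proved in Appendix C.3. They are why we consider approximate guesses and treat $r$ as public.

## 5 Defense Strategy: Phase Masking

### 5.1 Editing through Phases

Phase masking replaces the key in the update by a rapidly oscillating function of the pre-activations. Fix a number $h\le d$ of neurons and a frequency $\omega_0\le\omega\le\sqrt n/2$, where $\omega_0$ is a large constant. Define the *gain*

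$$g=-e^{-1/2}\,\mathbb E[\sigma(Z)\cos\omega Z].$$

**Algorithm 2 (Phase masking).** For each edit $(x_i,r_i)$, $i=1,\dots,N$:

1. For $j\le h$, set $\theta_{ij}=\omega\langle w_j,x_i\rangle+e_{ij}\bmod 2\pi$, with fresh $e_{ij}\sim\mathcal N(0,1)$.
2. Set $u_{ij}=-\cos\theta_{ij}$ for $j\le h$, and $u_{ij}=0$ otherwise.
3. Add $r_iu_i^\top/(gh)$ to the output matrix.

Batch and sequential editing give the same total update $\Delta$. Write $R=(r_1,\dots,r_N)$, and define the mean response $f_i(y)=\mathbb E[u_{i1}\sigma(\langle w_1,y\rangle)]/g$.

**Theorem 5.1 (Editing performance).** *The gain is at least $c\omega^{-2}$ for ReLU, $ce^{-\pi\omega}$ for SiLU, and $ce^{-\omega^2/4}$ for GELU. If $y$ has cosine $\rho$ with $x_i$, then*

$$|f_i(y)|\le \|y\|\,e^{-\omega^2(1-\rho^2)/2}/g. \tag{2}$$

*If $\|y\|=1$, then also $0\le1-f_i(y)\le4\omega^2\|y-x_i\|^2$.*

*Suppose the points $\pm x_i$ are pairwise at least $\delta\in(0,1]$ apart. Put $\Gamma=1$ if $N=1$, and $\Gamma=3/\delta+Ne^{-\omega^2\delta^2/32}$ otherwise. For every fixed $y$,*

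$$\mathbb E\Big\|\Delta k(y)-\sum_ir_if_i(y)\Big\|^2\le\frac{\Gamma\|y\|^2\|R\|_F^2}{g^2h},\qquad
\mathbb E\mathcal D(\Delta)\le\frac{\|R\|_F^2}{g^2}\Big(\frac\Gamma h+3Ne^{-\omega^2}\Big). \tag{3}$$

For example, take ReLU, $h=d$, fixed $\delta$, $N\le d$ unit residuals, and $\omega^2\ge32\delta^{-2}\log d$. Each edit is written with mean squared error $O(N\omega^4/d)$. The same bound holds for the change at every fixed unit state at distance at least $\delta$ from all the $\pm x_i$, so no other subject serves as a decoy.

Edits generalize to radius $c/\omega$. When $\omega$ is of order $\sqrt{\log d}$, this matches Proposition 4.3 up to a factor $O(\sqrt{\log\log d})$.

### 5.2 Unconditional Protection

A statistic has *coordinate degree* $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the pairs $(w_j,\theta_j)$, $j\le h$ (Kunisky, 2024). The subscript $0$ below refers to the law under which the phases are uniform and independent of $W$.

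**Theorem 5.2 (Arbitrary sources).** *Consider one edit. Suppose two independent draws of $x$ are less than $\delta$ apart with probability at most $p$. Every statistic $T$ of coordinate degree $D$ satisfies*

$$|\mathbb ET-\mathbb E_0T|^2\le\operatorname{Var}_0(T)\Big[\exp\big(he^{-\omega^2\delta^2/2}\big)-1+p\sum_{i=1}^D\binom hi\Big].$$

Taking $D=h$ bounds the total variation distance. For $p=2^{-\lambda}$ and $\omega^2=4\delta^{-2}\log d$, the bracket is $O(1/d+2^{-\lambda/2})$ for all $D\le\lambda/(2\log_2d)$.

### 5.3 Cryptographic Protection

A subject usually has far fewer than $n$ bits of entropy, and an unbounded attacker can then try every possibility. In this regime we give a computational guarantee.

**Definition 5.3.** A *$(\lambda,\nu)$-lattice source* is a random unit vector $x=x_0+Vs$. Here $x_0$ and $V\in\mathbb R^{n\times t}$ are fixed, $V^\top V\succeq\nu^2I$, and $s\in\mathbb Z^t$ takes no value with probability above $2^{-\lambda}$. We also allow mixtures of such sources.

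One example is a known context vector plus a sum of $m$ position-specific token embeddings, all orthogonal and of norm $c/\sqrt m$. Then $\nu=c/\sqrt m$, and $\lambda$ is the min-entropy of the string. Another is the uniform law on a subsphere of radius $b$ spanning at least $t$ dimensions. It is a mixture of randomly rotated cubes, with $\lambda=t$ and $\nu=2b/\sqrt t$.

The LWE problem (Regev, 2009) is to distinguish $(B,\,Bz/q+f\bmod1)$ from $(B,\text{uniform})$, where $B\in\mathbb Z_q^{d\times\ell}$ and $z\in\mathbb Z_q^\ell$ are uniform and $f\sim\mathcal N(0,\alpha^2I)$. We use two assumptions, both for prime $q$ and $\alpha q\ge2\sqrt\ell$.

- *Polynomial LWE:* when $q,1/\alpha,d$ and the circuit size are polynomial in $\ell$, the advantage is negligible.
- *Subexponential LWE:* for some $\epsilon_0>0$, when those quantities are at most $2^{\ell^{\epsilon_0}}$, the advantage is at most $2^{-\ell^{\epsilon_0}}$.

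As usual, real numbers are represented to polynomially many bits, and we suppress the exponentially small rounding errors.

**Theorem 5.4 (Simulation of all checkpoints).** *Let $(\mathrm{aux},R,x_1,\dots,x_N)$ be independent of $W$. Suppose each $x_i$ is a $(\lambda,\nu)$-lattice source conditionally on $(\mathrm{aux},R,x_1,\dots,x_{i-1})$. Let $h=d$, $\omega\nu\ge2$ and $\alpha\le1/(2\pi)$, and let $q>2/\nu$ be prime. A circuit given $(\mathrm{aux},R,W)$ distinguishes $\theta_1,\dots,\theta_N$ from independent uniform phases with advantage at most*

$$N\Big[(2n+1)\epsilon_{\rm LWE}+\frac{6\alpha\sqrt d}{\nu}+\sqrt{q^\ell2^{-\lambda}}+4dn\,e^{-\omega^2\nu^2/2}\Big].$$

*Here $\epsilon_{\rm LWE}$ is the best LWE advantage of circuits that are larger by a polynomial amount.*

Every checkpoint is determined by the original weights, $R$ and the phases.

**Corollary 5.5.** *In Theorem 5.4, take ReLU, $N\le d$, $\nu\ge d^{-1/5}$ and $\omega=\nu^{-1}\log d$. Assume either polynomial LWE and $\lambda\ge d^\epsilon$ for a fixed $\epsilon>0$, or subexponential LWE and $\lambda\ge(\log d)^{2+2/\epsilon_0}$. Then every polynomial-size attacker has negligible advantage, and outputs a pool containing some $x_i$ with negligible probability. For unit residuals and fixed separation $\delta$, the price per edit is $O(\nu^{-4}\log^4d)$.*

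For the $m$-token source above, the price is $O(m^2\log^4d)$.

## 6 Conclusion

In a Gaussian layer, whether an edit can hide its subject is decided by the activation. ReLU permits hiding at a squared logarithmic price, and no editor does better. GELU forces every effective editor with vanishing damage to confirm guesses of cosine above $1/\sqrt2$. Smoothness of the activation, usually chosen for ease of training, therefore also affects how privately a model can be corrected.

## Impact Statement

Phase masking could protect people whose data are edited out of a model. It could also conceal the trigger of a malicious edit, although the existence of the edit and its written direction remain visible. The envelope attack gives auditors a test that does not depend on the editing algorithm.

## A Limitation

The results are asymptotic and concern the output matrix of one layer. We have run no experiments. The GELU threshold is for the exact activation with unit-variance pre-activations.

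The defense protects only the uncertainty that remains once the residual is known. It suits a fixed suppression direction, or a residual determined by the new answer. A residual optimized for the subject may itself identify that subject. The defense does not stop an attacker who already holds a small pool containing the exact subject. Its locality bounds concern states chosen independently of the weights.

The LWE guarantee is restricted to lattice sources, and we obtain useful parameters from it only for ReLU. For general low-entropy sources we prove only Theorem 5.2.

## B Extensions of Phase Masking

**Gated layers.** Suppose $k_j(x)=\sigma(\langle w_j,x\rangle)\langle w_j',x\rangle$ with independent Gaussian $w_j'$, as in SwiGLU. Use $\theta_j=\langle\omega w_j+w_j',x\rangle+e_j$ and $u_j=-\sin\theta_j$. Since $\mathbb E[Z\sin Z]=e^{-1/2}$ and $\mathbb E[Z\cos Z]=0$, the gain is $e^{-1/2}g$.

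The proofs of (2) and (3) for one edit apply with $\|y\|^2$ in place of $\|y\|$, which changes the damage by a constant factor. The security proofs apply to the Gaussian vectors $(\omega w_j+w_j')/\sqrt{\omega^2+1}$, because the remaining combinations $w_j-\omega w_j'$ are independent of them. So the ReLU and SiLU upper bounds of Theorem 3.2 hold for gated layers.

**Perturbed trained weights.** Theorems 5.2 and 5.4 hold with the same proofs when $w_j\sim\mathcal N(\bar w_j,I)$ for arbitrary fixed $\bar w_j$. Let $p_x$ be the average density of $\langle w_j,x\rangle$ over $j\le h$, and suppose the average of $\langle\bar w_j,x\rangle^2$ is $O(1)$. For ReLU, three integrations by parts give the gain

$$-e^{-1/2}\int_0^\infty tp_x(t)\cos\omega t\,dt=e^{-1/2}p_x(0)\,\omega^{-2}+O(\omega^{-3}).$$

It has the same order as before whenever $p_x(0)\ge c$. It now depends on $x$, so its rounded value must be counted as part of the public residual.

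## C Theoretical Guarantees for the Envelope Attack

### C.1 Preliminaries

We use two standard inequalities. A $\Lambda$-Lipschitz function of independent $\mathcal N(0,1/n)$ variables exceeds its mean by $t$ with probability at most $e^{-nt^2/(2\Lambda^2)}$. A fixed coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $t\ge0$ with probability at most $e^{-mt^2/2}$; we call this the cap bound.

For ReLU, (1) is the identity $\int_0^\infty(1-\cos\xi t)\xi^{-2}d\xi=\pi|t|/2$. For SiLU and GELU, let $\varphi$ be the characteristic function of $F$, which is $\pi\xi/\sinh\pi\xi$ or $e^{-\xi^2/2}$. Then $\sigma''=2F'+tF''$ has Fourier transform $\varphi-\xi\varphi'=a$. Inverting and integrating twice gives (1).

**Lemma C.1 (Regular weights).** *Put $s_j=\|w_j\|/\sqrt n$. There is $c_0>0$ such that, with probability $1-o(1)$,*

$$\|W\|\le3\sqrt d,\qquad\max_j|s_j-1|\le n^{-1/4},\qquad\mathbf C\succeq c_0I.$$

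*We call such $W$ regular.*

*Proof.* The first two bounds are standard Gaussian estimates. Let $\rho_{jl}$ be the cosine between $w_j$ and $w_l$, and let $\sigma_t(s)$ be the $t$-th normalized Hermite coefficient of $\sigma(s\,\cdot)$. Then

$$\mathbf C_{jl}=\sum_{t\ge0}\sigma_t(s_j)\sigma_t(s_l)\rho_{jl}^t,$$

and each summand is a positive semidefinite matrix. Since $\sigma$ is not a polynomial, $\sigma_t(1)\ne0$ for some $t\ge3$. The cap bound gives $\max_{j\ne l}|\rho_{jl}|=O(\sqrt{\log n/n})$ with probability $1-o(1)$. The off-diagonal absolute row sums of $(\rho_{jl}^t)$ are then $o(1)$. By continuity of $\sigma_t$, this summand is at least $(\sigma_t(1)^2/2)I$. ∎

**Remark C.2 (ROME's damage).** For regular $W$ we have $\|k(x)\|\le3\sqrt d$, so $\langle r,\Delta k(x)\rangle\ge1/2$ forces $\mathcal D(\Delta)\ge c_0/(36d)$.

Conversely, take $t$ as above and $u_j=\mathrm{He}_t(\langle w_j,x\rangle)/(d\,\sigma_t(1))$, with $\mathrm{He}_t$ the normalized Hermite polynomial. If $y$ has cosine $\rho$ with $x$, then $\langle u,k(y)\rangle$ has mean $\sigma_t(\|y\|)\rho^t/\sigma_t(1)$ and variance $O(\|y\|^2/d)$. Thus $\langle u,k(x)\rangle\to1$ and $\mathbb E\mathcal D(ru^\top)=O(1/d)$. ROME minimizes damage subject to an exact fit, so its damage is of order $1/d$ in probability.

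### C.2 Envelopes and the Test

**Lemma C.2 (Envelopes).** *Let $\Omega\ge1$ and let $v\ge0$ be bounded.*

*(a) ReLU has an envelope at variance $v$ with $\beta\le C\Omega^{-2}$ and $\Lambda\le Ce^{v\Omega^2/2}$.*

*(b) Let $\psi$ be a constant plus the right side of (1), where $a\ge0$ is bounded and $|a(\xi)-1|\le C\xi$ on $[0,1]$. Then $\psi$ has an envelope at variance $v$ with*

$$\beta=\int_\Omega^\infty a(\xi)\xi^{-2}d\xi,\qquad\Lambda\le C+\int_1^\Omega a(\xi)e^{v\xi^2/2}d\xi .$$

*The value $\Omega=\infty$ is allowed when the last integral converges.*

*Proof.* (a) Let $J$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even, and $\hat J$ is supported in $[-1,1]$. Put $P=\sigma*J$. For $Y\sim J$,

$$0\le P(t)-\sigma(t)=\mathbb E(Y-|t|)_+\le C/(1+t^2).$$

Let $Q$ be the convolution of $J$ with the Cauchy density. Then $Q$ is an even probability density, $\hat Q$ is supported in $[-1,1]$, and $Q(t)\ge c/(1+t^2)$. Hence $P-C_1Q\le\sigma\le P$ for some $C_1$. By homogeneity, $\sigma$ lies between

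$$L(t)=(P-C_1Q)(\Omega t)/\Omega\quad\text{and}\quad U(t)=P(\Omega t)/\Omega .$$

We have $\int(U-L)=C_1\Omega^{-2}$, and the density of $sZ$ is at most 1 for $s\ge1/2$. This gives the bound on $\beta$.

With $v'=v\Omega^2$, define

$$\tilde P(t)=P(t)-\frac1\pi\int_0^1\hat J(\xi)\frac{e^{v'\xi^2/2}-1}{\xi^2}\cos\xi t\,d\xi,\qquad
\tilde Q(t)=\frac1\pi\int_0^1\hat Q(\xi)e^{v'\xi^2/2}\cos\xi t\,d\xi .$$

Since $P''=J$ and $P'(0)=1/2$, the function $P-P(0)$ has the form (1) with $a=\hat J$. Smoothing at variance $v'$ multiplies $\cos\xi t$ by $e^{-v'\xi^2/2}$, so it sends $\tilde P$ to $P$ and $\tilde Q$ to $Q$.

Convexity gives $e^{v'\xi^2/2}-1\le\xi^2e^{v'/2}$ on $[0,1]$. As $P$ is 1-Lipschitz, both $\tilde P$ and $\tilde Q$ are $2e^{v'/2}$-Lipschitz. Take $\tilde U(t)=\tilde P(\Omega t)/\Omega$ and $\tilde L(t)=(\tilde P-C_1\tilde Q)(\Omega t)/\Omega$.

(b) Put

$$\tilde L(t)=\psi(0)+\frac t2+\frac1\pi\int_0^\Omega a(\xi)\frac{1-e^{v\xi^2/2}\cos\xi t}{\xi^2}d\xi,\qquad\tilde U=\tilde L+\beta .$$

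The smoothing $L$ is the representation of $\psi$ truncated at $\Omega$, so $0\le\psi-L\le\beta$. Moreover,

$$\tilde L'(t)=\frac12+\frac1\pi\int_0^\Omega a(\xi)e^{v\xi^2/2}\,\frac{\sin\xi t}{\xi}\,d\xi .$$

On $[0,1]$, use $a(\xi)e^{v\xi^2/2}=1+O(\xi)$ and $|\int_0^1\xi^{-1}\sin\xi t\,d\xi|\le2$. On $[1,\Omega]$, bound the integrand by its absolute value. ∎

**Lemma C.3 (Errors of the test).** *Let $W$ be regular and $\eta\ge0$, and let Algorithm 1 use $(\beta,\Lambda)$-envelopes. Suppose $\mathcal D(\Delta)\le\kappa/d$ with $\kappa\le c\min(\beta^{-2},n/\Lambda^2)$. Then both errors described in Theorem 4.2 are at most $\exp(-c'n/(\kappa\Lambda^2))\le0.1$.*

*Proof.* We have $c_0\|u\|^2\le u^\top\mathbf Cu\le\kappa/d$. Therefore $\|u\|_1\le\sqrt{\kappa/c_0}$, and $T$ is Lipschitz with constant

$$\Lambda\|u\|\,\|W\|\le\Lambda_T:=3\Lambda\sqrt{\kappa/c_0}.$$

Put $\bar T(z)=\mathbb E_\gamma T(z+\eta\gamma)$. Since $\langle w_j,\eta\gamma\rangle$ has variance $v_j$,

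$$\bar T(z)=\sum_j\big[u_j^+U_j(\langle w_j,z\rangle)-u_j^-L_j(\langle w_j,z\rangle)\big]\ge\langle u,k(z)\rangle .$$

In the first case $\bar T(x)\ge1/2$, and Gaussian concentration bounds the probability that $T(x+\eta\gamma)<1/4$.

In the second case, write $x'=\gamma'/\|\gamma'\|$ for an independent copy $\gamma'$ of $\gamma$. Then

$$T(x'+\eta\gamma)\le Y:=T(\gamma'+\eta\gamma)+\Lambda_T\big|\|\gamma'\|-1\big|.$$

The envelope property and Cauchy–Schwarz give

$$\mathbb E\bar T(\gamma')\le\mathbb E\langle u,k(\gamma')\rangle+\beta\|u\|_1\le\sqrt{\kappa/d}+\beta\sqrt{\kappa/c_0}.$$

Also $\mathbb E|\|\gamma'\|-1|\le\sqrt{2/n}$. Hence $\mathbb EY\le1/8$ when $c$ is small. The variable $Y$ is $(2+\eta)\Lambda_T$-Lipschitz in $(\gamma',\gamma)$, so concentration bounds the probability that $Y\ge1/4$. Decreasing $c$ makes both bounds at most $0.1$. ∎

### C.3 Proofs of the Lower Bounds

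*Proof of Theorem 4.2.* Let $W$ be regular. For GELU with $\eta<1$, we have $v_j\le(1+\eta^2)/2<1$ for large $n$. Lemma C.2(b) with $\Omega=\infty$ then gives $\beta=0$ and $\Lambda=O(1)$.

In the other cases take $\Omega^2=\log n/(4\eta^2)$. Since $v_j\le2\eta^2$, we have $\Lambda^2=O(\sqrt n\log n)$. The value of $\beta$ is $O(\Omega^{-2})$ for ReLU, $O(e^{-\pi\Omega})$ for SiLU, and $O(e^{-\Omega^2/2})$ for GELU.

In every case Lemma C.3 applies with $\kappa=\kappa_*$. For ReLU and SiLU, $n/(\kappa_*\Lambda^2)\ge n^{1/2-o(1)}$, which gives the smaller error bound. ∎

*Proof of the lower bounds in Theorem 3.2.* Suppose an effective editor has price at most $\kappa_*/4$. Consider the attacker who accepts when $\mathcal D(\Delta)\le\kappa_*/d$ and Algorithm 1 accepts. By Markov's inequality and Theorem 4.2, it accepts $y$ with probability at least $0.9\cdot\frac34-o(1)$. It accepts $y'$ with probability at most $0.1+o(1)$. It needs only one- and two-dimensional integrals to inverse-polynomial accuracy, so it runs in polynomial time. ∎

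*Proof of Proposition 4.3.* Use envelopes of $\psi_j(t)=\mathbb E\sigma(t+\zeta s_jZ)$ in place of those of $\sigma$. Up to a constant, $\psi_j$ has the form (1) with $a(\xi)=e^{-\zeta^2s_j^2\xi^2/2}$. With $\Omega^2=\log n/(4\eta^2)$, Lemma C.2(b) gives $\beta\le e^{-\zeta^2\Omega^2/4}$ and $\Lambda^2=O(\sqrt n\log n)$.

The hypothesis gives $\bar T(x)\ge1/2$. By homogeneity,

$$\mathbb E\sum_ju_j\psi_j(\langle w_j,\gamma\rangle)=\sqrt{1+\zeta^2}\;\mathbb E\langle u,k(\gamma)\rangle .$$

The proof of Lemma C.3 therefore applies whenever $\kappa\le cn^{\zeta^2/(8\eta^2)}$. Conclude by Markov's inequality as above. ∎

*Proof of Remark 4.4.* Let $W$ be regular. For the first claim, apply Lemma C.3 with $\eta=0$ and $\tilde L=\tilde U=\sigma$.

For the second, $\|\Delta\|_F^2\le\kappa/(c_0d)$, so at most $9\kappa/(c_0\epsilon^2)$ singular values exceed $\epsilon/(3\sqrt d)$. Since $\|k(x)\|\le3\sqrt d$, the vector $\Delta k(x)$ is within $\epsilon$ of the span of their left singular vectors. ∎

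## D Theoretical Guarantees for Phase Masking

### D.1 Proof of Theorem 5.1

**Gain.** Let $\mu=\mathbb E\sigma(Z)\in(0,1)$ and

$$H(\omega)=\frac1\pi\int_0^\infty\frac{a(\xi)}{\xi^2}\,e^{-\xi^2/2}(\cosh\xi\omega-1)\,d\xi .$$

From (1) and $\mathbb E[\cos\xi Z\cos\omega Z]=e^{-(\xi^2+\omega^2)/2}\cosh\xi\omega$, we obtain

$$-\mathbb E[\sigma(Z)\cos\omega Z]=e^{-\omega^2/2}\big(H(\omega)-\mu\big). \tag{4}$$

The integrand of $H$ is nonnegative. Restricting it to $[\omega-1,\omega]$ gives $H\ge c\omega^{-2}e^{\omega^2/2}$ for ReLU and $H\ge ce^{\omega^2/2-\pi\omega}$ for SiLU. Restricting it to $[\omega/2-1,\omega/2]$ gives $H\ge ce^{\omega^2/4}$ for GELU. Choose $\omega_0$ so that $H\ge2$. Then $H-\mu\ge H/2$, and the bounds on $g$ follow.

**Mean response.** Write $\langle w,y\rangle=\|y\|Z$ and $\langle w,x_i\rangle=\rho Z+\sqrt{1-\rho^2}\,Z'$, with $Z'$ an independent standard normal. Averaging over $Z'$ and the phase noise gives

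$$gf_i(y)=-e^{-1/2}e^{-\omega^2(1-\rho^2)/2}\,\mathbb E[\sigma(\|y\|Z)\cos\rho\omega Z].$$

This proves (2). For unit $y$, equation (4) turns it into

$$f_i(y)=\frac{H(\rho\omega)-\mu}{H(\omega)-\mu}\le1 .$$

The function $H$ is an even power series with nonnegative coefficients, so $\log H$ is convex in $\log\omega$. By (4), $H(e\omega)\le2e^{e^2\omega^2/2}$, and hence $\log H(e\omega)-\log H(\omega)\le4\omega^2$. For $\rho>0$, convexity now gives

$$H(\rho\omega)\ge\rho^{4\omega^2}H(\omega)\ge\big(1-4\omega^2(1-\rho)\big)H(\omega).$$

Therefore $1-f_i(y)\le8\omega^2(1-\rho)=4\omega^2\|y-x_i\|^2$. For $\rho\le0$, the same bound follows from $1-f_i(y)\le2$.

**Fluctuations.** The vector $g\,\Delta k(y)$ is an average of $h$ independent copies of $X=\sigma(\langle w_1,y\rangle)\sum_ir_iu_{i1}$. We have $\mathbb E\|X\|^2\le\|G\|\,\|R\|_F^2$, where

$$G_{il}=\mathbb E[\sigma(\langle w_1,y\rangle)^2u_{i1}u_{l1}].$$

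The diagonal entries are at most $\|y\|^2$. For $l\ne i$, expand the product of cosines and average over the part of $w_1$ orthogonal to $y$. This gives

$$|G_{il}|\le\frac{\|y\|^2}{2}\sum_\pm\exp\Big(-\frac{\omega^2}2\operatorname{dist}(\pm x_l,\;x_i+\mathbb Ry)^2\Big).$$

Consider the points $\pm x_l$ within $\delta/4$ of this line. Their coordinates along $y/\|y\|$ lie in $[-1,1]$ and are at least $\sqrt3\delta/2$ apart, so there are at most $1+3/\delta$ of them. For every other point the exponential is at most $e^{-\omega^2\delta^2/32}$. The absolute row sums of $G$ are thus at most $\Gamma\|y\|^2$, which proves the first bound in (3).

**Damage.** The cosine $\rho$ between $\gamma$ and $x_i$ is independent of $\|\gamma\|$. The cap bound and $\omega^2\le n/4$ give $\mathbb Ee^{\omega^2\rho^2}\le3$. By (2), $\mathbb Ef_i(\gamma)^2\le3e^{-\omega^2}/g^2$. Combine this with $\|\sum_ir_if_i\|^2\le\|R\|_F^2\sum_if_i^2$ and add the variance bound. ∎

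### D.2 Proof of Theorem 5.2

Given $x$ and $w$, the density of a phase relative to the uniform law is $1+\phi_x(w,\theta)$, where

$$\phi_x(w,\theta)=\sum_{m\in\mathbb Z\setminus\{0\}}e^{-m^2/2}\,e^{\mathrm im(\theta-\omega\langle w,x\rangle)} .$$

Integrate first over $\theta$ and then over $w$. Since $\sum_{m\ne0}e^{-m^2}<1$,

$$|\mathbb E_0\,\phi_x\phi_{x'}|\le\sum_{m\ne0}e^{-m^2}e^{-m^2\omega^2\|x-x'\|^2/2}\le e^{-\omega^2\|x-x'\|^2/2}.$$

The full likelihood ratio is $\sum_{S\subseteq[h]}\mathcal L_S$, where $\mathcal L_S=\mathbb E_x\prod_{j\in S}\phi_x(w_j,\theta_j)$. Each $\phi_x$ has mean zero under $\mathbb E_0$. So the $\mathcal L_S$ are mutually orthogonal, and those with $|S|>D$ are orthogonal to $T$. By Cauchy–Schwarz,

$$|\mathbb ET-\mathbb E_0T|^2\le\operatorname{Var}_0(T)\sum_{1\le|S|\le D}\mathbb E_0\mathcal L_S^2 .$$

Finally, $\mathbb E_0\mathcal L_S^2\le\mathbb E_{x,x'}e^{-|S|\omega^2\|x-x'\|^2/2}\le e^{-|S|\omega^2\delta^2/2}+p$. Summing over $S$ proves the theorem. ∎

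### D.3 Proof of the Upper Bounds in Theorem 3.2

Put $\tau=\eta^2/(1+\eta^2)$ and fix $\epsilon\in(0,1/2)$. Run Algorithm 2 with

$$h=\lfloor\epsilon^2n/2\rfloor,\qquad\omega^2=\frac{\log d}{(1-\epsilon)^3\tau}.$$

**Hiding.** Let $b=\langle x,y\rangle/\|y\|$. With probability $1-o(1)$ we have $1-b^2\ge(1-\epsilon)\tau$. Condition on such a pair $(y,b)$. By rotational invariance,

$$x=b\,y/\|y\|+\sqrt{1-b^2}\,z,$$

where $z$ is a uniform unit vector orthogonal to $y$. Two conditionally independent draws satisfy $\|x-x'\|^2=2(1-b^2)(1-\langle z,z'\rangle)$. Theorem 5.2 therefore applies with $\delta^2=2(1-\epsilon)^2\tau$ and $p=e^{-\epsilon^2(n-1)/2}$.

Here $2^hp\to0$ and $he^{-\omega^2\delta^2/2}\le d^{-\epsilon/(1-\epsilon)}\to0$. Taking $D=h$ shows that $(W,\theta,y)$ is within $o(1)$ in total variation of $(W,\theta^0,y)$, where $\theta^0$ is uniform and independent of the rest. Dropping $y$ and adjoining $y'$ shows that $(W,\theta,y')$ is within $o(1)$ of the same law. Since $\Delta$ is a function of $\theta$, the editor is $\eta$-hiding.

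**Price.** As $\omega^2\ge\log d$, equation (3) gives price $O(g^{-2})$ and editing error $O(g^{-2}/d)$. By Theorem 5.1, $g^{-2}$ is $O(\log^2d)$ for ReLU and $\exp(O(\sqrt{\log d}))$ for SiLU. For GELU,

$$g^{-2}=O\big(d^{1/(2\tau(1-\epsilon)^3)}\big).$$

When $\eta>1$ we have $\tau>1/2$, so the exponent is below 1 for small $\epsilon$.

For GELU with $\eta<1$, use $\Delta=r\mathbf 1^\top/(\mu d)$. This update does not depend on $x$, has editing error $O(1/d)$, and has expected damage at most $\mu^{-2}$. ∎

### D.4 Proofs of Theorem 5.4 and Corollary 5.5

*Proof of Theorem 5.4.* Replace $\theta_N,\theta_{N-1},\dots,\theta_1$ by uniform phases, one at a time. At step $i$, fix $\mathrm{aux}$, $R$, the earlier subjects, and the mixture component of $x_i$. The earlier phases can then be generated from $W$.

It thus suffices to prove the bracketed bound for one source $x=x_0+Vs$, where $t\le n$. Shift $x_0$ so that $0$ is in the support of $s$. Any two support points are within $2/\nu$ of each other. Hence $\|s\|\le2/\nu$, and distinct values of $s$ remain distinct modulo $q$.

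**Step 1: Uniform coefficients.** Let $A$ be uniform on $(\mathbb R/\mathbb Z)^{d\times t}$ and let $e'\sim\mathcal N(0,I/(4\pi^2))$. We transform $(A,\,As+e')$ into a uniform pair in five moves, working modulo 1.

1. Replace $A$ by $A'=BM/q+E$, where $B\in\mathbb Z_q^{d\times\ell}$ and $M\in\mathbb Z_q^{\ell\times t}$ are uniform and $E$ has independent $\mathcal N(0,\alpha^2)$ entries. For each fixed $s$, replacing one column at a time costs $t\epsilon_{\rm LWE}$. The second component becomes $BMs/q+Es+e'$.

2. Delete $Es$. Shifting $e'$ by a vector $z$ changes its law by at most $\sqrt{2\pi}\|z\|$ in total variation. Since $\mathbb E\|Es\|\le2\alpha\sqrt d/\nu$, the cost is at most $6\alpha\sqrt d/\nu$.

3. Replace $Ms$ by a uniform $z\in\mathbb Z_q^\ell$. The maps $s\mapsto Ms\bmod q$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), $(M,Ms)$ is within $\frac12\sqrt{q^\ell2^{-\lambda}}$ of uniform.

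4. Replace $Bz/q+e'$ by a uniform vector. The noise $e'$ is LWE noise plus an independent Gaussian, and $A'$ can be generated from $B$. The cost is $\epsilon_{\rm LWE}$.

5. Replace $A'$ by $A$, at cost $t\epsilon_{\rm LWE}$.

**Step 2: Gaussian coefficients.** The vector $Y_j=\frac\omega{2\pi}V^\top w_j$ is Gaussian with covariance at least $(\omega\nu/2\pi)^2I$. Write it as a sum $Y_j'+Y_j''$ of independent Gaussians, with $Y_j'\sim\mathcal N(0,(\omega\nu/2\pi)^2I)$. By its Fourier series, each coordinate of $Y_j'\bmod1$ is within

$$\sum_{m\ge1}e^{-m^2\omega^2\nu^2/2}\le2e^{-\omega^2\nu^2/2}$$

of uniform in total variation.

Given a pair $(A,b)$ with rows $A_j$, build $W$ row by row as follows.

1. Draw $Y_j''$.
2. Draw $Y_j'$ conditionally on $Y_j'\equiv A_j-Y_j''\pmod1$. This requires only one-dimensional discrete Gaussian sampling.
3. Draw $w_j$ from its Gaussian conditional law given $Y_j=Y_j'+Y_j''$.

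Output $W$ and $\theta=2\pi b+\omega Wx_0\bmod2\pi$.

For uniform $A$, the vector $A_j-Y_j''$ is uniform modulo 1 and independent of $Y_j''$. So $W$ is within $2dte^{-\omega^2\nu^2/2}$ of its true law. By construction, $\frac\omega{2\pi}WV\equiv A\pmod1$.

If $b=As+e'$, then integrality of $s$ gives $\theta=\omega Wx+2\pi e'\bmod2\pi$, as in Algorithm 2. If $b$ is uniform and independent of $A$, then $\theta$ is uniform and independent of $W$. Paying for the error in $W$ once in each case, and adding the costs of Step 1, proves the theorem. ∎

*Proof of Corollary 5.5.* Fix any constant $K$. Take $\alpha=d^{-K-2}$ and a prime $q\in[d^{K+3},2d^{K+3}]$. Take $\ell=\lceil d^{\epsilon/2}\rceil$ under polynomial LWE and $\ell=\lceil(\log d)^{2/\epsilon_0}\rceil$ under subexponential LWE. In both cases $\ell\log q=o(\lambda)$. The second term in Theorem 5.4 then contributes $O(d^{-K})$, and the other terms are negligible. The editor does not depend on $K$, so the advantage is negligible.

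For the claim about pools, fix $i$ and replace the later phases by uniform ones. Those replacements, Step 2, and the first two moves of Step 1 all remain valid for a distinguisher that also knows $x_i$. After them, the attacker's view depends on $s$ only through $M$ and $Ms$. Since $Ms$ takes at most $q^\ell$ values, each candidate the attacker outputs is correct with probability at most $q^\ell2^{-\lambda}$. A union bound over the candidates and over $i$ proves the claim.

The price follows from (3) and $g\ge c\omega^{-2}$. ∎
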